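# Asymptotically tight bounds for maximizing monotone non-k-submodular functions with a small submodularity ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a monotone function that assigns one of $k$ labels to each selected element and has submodularity ratio $\gamma$ in the sense of Das and Kempe. For one label and a size constraint, the best ratio obtainable with polynomially many value queries is $1-e^{-\gamma}$. We prove that a second label lowers it to $\Theta(\gamma^2)$. More precisely, the following hold for randomized algorithms as $\gamma\to0$, uniformly in $k\ge2$. Under a matroid constraint the optimal ratio is $(\pi^2/6+o(1))\gamma^2$. Under a total size constraint the leading constant lies between $\pi^2/6$ and $\pi^2/6+\ln\frac{k}{k-1}$. Without constraints the optimal ratio is $(1+o(1))\max\{\gamma\ln\frac{k}{k-1},\ \pi^2\gamma^2/6\}$. The guarantees are attained by residual random greedy and by random labeling, and the hardness results hold against exponentially many exact queries. In particular, for small $\gamma$ and $k\ge2$, the guarantee $\gamma/(1+\gamma)$ known for the diminishing-return ratio cannot be extended to the submodularity ratio by any polynomial-query algorithm.

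## 0 Introduction

Many selection problems ask both which items to use and how to use them. In sensor placement, each chosen location receives one of $k$ types of sensor. In task assignment, each chosen agent receives one of $k$ tasks. When returns diminish, such objectives are $k$-submodular and greedy methods have constant guarantees.

Returns do not always diminish. Suppose that the sensors are used to predict a quantity by linear regression. A sensor may be useless alone and still cancel the noise in another sensor.

Two parameters measure such departures from submodularity. The diminishing-return (DR) ratio bounds the growth of each single marginal gain, and it is zero in this example. The submodularity ratio bounds only the joint gain of a group of elements. For regression it is at least the smallest eigenvalue of the correlation matrices involved [2].

Jiang et al. [1] began from the submodularity ratio, described the DR condition as an equivalent form of it, and proved guarantees for $k$ labels under the DR condition. Their theorems assume the DR condition and are not in question here. The two conditions are different, however, so the problem for the submodularity ratio was left open. This paper determines the order of its optimal approximation ratio for every $k\ge2$.

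## 1 Related work

For monotone $k$-submodular functions, greedy is a $1/2$-approximation without constraints [3], under a total size constraint [4], and under a matroid constraint [5]. Without constraints, Iwata et al. [6] obtained $k/(2k-1)$, and Chen [7] proved this optimal. Horel and Singer [8] studied values known only up to a factor $1\pm\epsilon$, and Zheng et al. [9] extended that model to $k$ labels. Jiang et al. [1] combined this error with a DR ratio $\alpha$ under a matroid constraint. At $\epsilon=0$ their guarantee is $\alpha/(1+\alpha)$.

The results for the submodularity ratio $\gamma$ that we know of concern $k=1$. Under a size constraint, greedy achieves $1-e^{-\gamma}$ [2], which is optimal [10]. Under a matroid constraint, greedy has no constant guarantee for $\gamma<1$ [11, 12]. Chen, Feldman and Karbasi [13] showed that the residual random greedy algorithm of [14] achieves $(1+1/\gamma)^{-2}$. Fu et al. [15] improved this to a ratio asymptotic to $\frac12\gamma^2\ln(1/\gamma)$.

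Our results for $k\ge2$ are compared with these below. All entries are leading terms as $\gamma\to0$.

| Constraint | $k=1$ (known) | $k\ge2$ (this paper) |
|---|---|---|
| none | $1$ | $\max\{\gamma\ln\frac{k}{k-1},\frac{\pi^2}{6}\gamma^2\}$ |
| total size | $\gamma$ | between $\frac{\pi^2}{6}\gamma^2$ and $(\frac{\pi^2}{6}+\ln\frac{k}{k-1})\gamma^2$ |
| matroid | at least $\frac12\gamma^2\ln\frac1\gamma$ | $\frac{\pi^2}{6}\gamma^2$ |

Thus, for small $\gamma$, two labels are strictly harder than one under both constraints. Further labels do not change the leading term for matroids.

The main contribution is the hardness. On the algorithmic side we use the coupling of [13], add labels and oracle errors, and sharpen the leading constant from $1$ to $\pi^2/6$. Hiding a planted solution from typical queries is a standard method [16], used in [6, 8, 10]. Two of our devices have precedents in bad examples for particular algorithms: a smoothed minimum that couples two classes of elements [12], and values that depend on doubly occupied blocks [15].

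Section 2 gives the definitions. Section 3 analyzes the algorithms, Section 4 proves the query lower bounds, and Section 5 concludes.

## 2 Preliminaries

Let $G$ be a ground set of $n$ elements. A *labeling* $\mathbf w\in(k+1)^G$ maps $G$ to $\{0,1,\dots,k\}$, and $\operatorname{supp}(\mathbf w)=\{u:\mathbf w(u)\ne0\}$. We write $\mathbf w\preceq\mathbf v$ if $\mathbf v$ agrees with $\mathbf w$ on $\operatorname{supp}(\mathbf w)$. The restriction of $\mathbf w$ to a set $S$ is $\mathbf w|_S$. For $u\notin\operatorname{supp}(\mathbf w)$, the labeling $\mathbf w+(u,i)$ gives $u$ the label $i$, and
$$\Delta_{u,i}h(\mathbf w)=h(\mathbf w+(u,i))-h(\mathbf w).$$
A function is *monotone* if all these marginal gains are nonnegative. For a given pair $\mathbf w\preceq\mathbf v$, put
$$I(h)=h(\mathbf v)-h(\mathbf w),\qquad D(h)=\sum_{u\in\operatorname{supp}(\mathbf v)\setminus\operatorname{supp}(\mathbf w)}\Delta_{u,\mathbf v(u)}h(\mathbf w).$$

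**Definition 1: submodularity ratio.** A monotone function $h$ has submodularity ratio $\gamma\in(0,1]$ if $D(h)\ge\gamma I(h)$ for all $\mathbf w\preceq\mathbf v$.

**Definition 2: DR ratio [1].** A monotone function $h$ has DR ratio $\alpha$ if $\Delta_{u,i}h(\mathbf w)\ge\alpha\Delta_{u,i}h(\mathbf v)$ for all $\mathbf w\preceq\mathbf v$, $u\notin\operatorname{supp}(\mathbf v)$ and $i\in[k]$.

We do not require $\gamma$ or $\alpha$ to be the largest possible value.

**Remark 1.** With parameter $1$, both definitions describe the monotone $k$-submodular functions. By telescoping, DR ratio $\alpha$ implies submodularity ratio $\alpha$. The converse fails. For $k=1$, the function with $h(\emptyset)=h(\{1\})=0$, $h(\{2\})=1$ and $h(\{1,2\})=2$ has submodularity ratio $1/2$ and no positive DR ratio.

**Definition 3: the problems.** We are given a matroid $\mathcal M$ on $G$ of rank $B$, and value queries to a monotone function $h$ with $h(\mathbf 0)=0$ and submodularity ratio $\gamma$. A labeling is *feasible* if its support is independent. Infeasible labelings may also be queried.

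Let $\rho^{\rm M}_k(\gamma)$ be the supremum of the expected approximation ratios of randomized algorithms that make polynomially many queries, for fixed $k$ and $\gamma$. Define $\rho^{\rm T}_k(\gamma)$ likewise for a total size constraint (a uniform matroid), and $\rho^{\rm U}_k(\gamma)$ for no constraint (the free matroid).

## 3 Greedy algorithm and analysis

### 3.1 Greedy algorithm

As in [1], the algorithm may see only a function $H$ with $(1-\epsilon)h\le H\le(1+\epsilon)h$, where $0\le\epsilon<1$. Put $\lambda=(1-\epsilon)/(1+\epsilon)$.

**Algorithm 1** Residual random greedy with labels

1. Set $\mathbf w^{(0)}=\mathbf 0$.
2. For $t=0,\dots,B-1$, with $S_t=\operatorname{supp}(\mathbf w^{(t)})$:
   - For each $u\notin S_t$, choose a label $i(u)$ maximizing $H(\mathbf w^{(t)}+(u,i))$, and give $u$ this value as its weight.
   - Find a maximum-weight base $M_t$ of the contraction $\mathcal M/S_t$.
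   - Choose $u_t\in M_t$ uniformly, and set $\mathbf w^{(t+1)}=\mathbf w^{(t)}+(u_t,i(u_t))$.
3. Return $\mathbf w^{(B)}$.

The algorithm makes $O(nkB)$ value queries and does not need to know $\gamma$.

### 3.2 Analysis

**Lemma 1** (Brualdi [17]). For any bases $M,O$ of a matroid there is a bijection $\phi:M\to O$, fixing $M\cap O$, such that $O-\phi(u)+u$ is a base for every $u\in M$.

The next lemma is a continuous form of [13, Lemma 2.3].

**Lemma 2.** Let $R$ be obtained from $\operatorname{supp}(\mathbf o)$ by deleting each element independently with probability $\tau$. Then $\mathbb E\,h(\mathbf o|_R)\ge(1-\tau^\gamma)h(\mathbf o)$.

*Proof.* Let $A(\tau)=\mathbb E\,h(\mathbf o|_R)$. Differentiating and applying Definition 1 gives
$$-\tau A'(\tau)=\mathbb E\sum_{u\in\operatorname{supp}(\mathbf o)\setminus R}\Delta_{u,\mathbf o(u)}h(\mathbf o|_R)\ge\gamma\,(h(\mathbf o)-A(\tau)).$$
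Hence $\tau^{-\gamma}(h(\mathbf o)-A(\tau))$ is nondecreasing on $(0,1]$. Its value at $\tau=1$ is $h(\mathbf o)$. ∎

**Theorem 1.** Let $h$ be monotone, with $h(\mathbf 0)=0$ and submodularity ratio $\gamma$. For every feasible $\mathbf o$, Algorithm 1 satisfies
$$\mathbb E\,h(\mathbf w^{(B)})\ge\frac{\pi^2}{6}\cdot\frac{\lambda\gamma^2(1-\gamma/2)}{(1+\gamma)\,(1+\gamma\ln(2/\gamma)+2\epsilon B)}\,h(\mathbf o).$$
Without constraints, giving every element an independent uniform label in $[k]$ has expected value at least $(1-(1-1/k)^\gamma)\,h(\mathbf o)$.

*Proof.* A uniform labeling agrees with $\mathbf o$ on each element of its support independently with probability $1/k$. So the second claim follows from Lemma 2 and monotonicity.

For the first claim, extend $\mathbf o$ so that $O_0=\operatorname{supp}(\mathbf o)$ is a base. Given a base $O_t$ of $\mathcal M/S_t$, take $\phi:M_t\to O_t$ from Lemma 1 and put $O_{t+1}=O_t-\phi(u_t)$. This is a base of $\mathcal M/S_{t+1}$. Given the past, $\phi(u_t)$ is uniform in $O_t$. Hence $O_t$ is a uniform $(B-t)$-subset of $O_0$.

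Let $\mathbf v^{(t)}$ extend $\mathbf w^{(t)}$ by the labels of $\mathbf o$ on $O_t$. By the choice of $M_t$ and Definition 1,
$$\sum_{u\in M_t}h(\mathbf w^{(t)}+(u,i(u)))\ge\lambda\sum_{u\in O_t}h(\mathbf w^{(t)}+(u,\mathbf o(u)))\ge\lambda(B-t)h(\mathbf w^{(t)})+\lambda\gamma\,\big(h(\mathbf v^{(t)})-h(\mathbf w^{(t)})\big).$$
Write $\Phi_t=\mathbb E\,h(\mathbf w^{(t)})$, $\Phi=\Phi_B$ and $A_t=\mathbb E\,h(\mathbf o|_{O_t})$. Monotonicity gives $\Phi_t\le\Phi$ and $\mathbb E\,h(\mathbf v^{(t)})\ge\max\{A_t,\Phi_t\}$. Since $1-\lambda\le2\epsilon$,
$$\Phi_{t+1}-\Phi_t\ge\lambda\gamma\,\frac{(A_t-\Phi)_+}{B-t}-2\epsilon\Phi .$$

We sum over $t$ and use $A_B=0$ together with
$$\frac1{B-t}=\int_0^1\binom Bt\tau^t(1-\tau)^{B-t-1}\,d\tau .$$
The binomial average $\sum_t\binom Bt\tau^t(1-\tau)^{B-t}A_t$ is the expectation in Lemma 2. Jensen's inequality therefore gives
$$(1+2\epsilon B)\,\Phi\ge\lambda\gamma\int_0^1\frac{\big((1-\tau^\gamma)h(\mathbf o)-\Phi\big)_+}{1-\tau}\,d\tau. \tag{1}$$

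The function $(1-\tau^\gamma)/(1-\tau)$ is nonincreasing, and its integral over $[0,1]$ is
$$\sum_{j\ge1}\frac{\gamma}{j(j+\gamma)}\ge\frac{\pi^2}{6}\cdot\frac{\gamma}{1+\gamma}.$$
Restricting (1) to $[0,1-\gamma/2]$ shows that the integral in (1) is at least
$$\Big(1-\frac\gamma2\Big)\frac{\pi^2\gamma}{6(1+\gamma)}\,h(\mathbf o)-\Phi\ln\frac2\gamma .$$
Rearranging proves the claim. ∎

**Remark 2.** Both error models of [1] are covered. To measure the output by $H$, multiply the guarantee by $\lambda$. Suppose instead that $H(\mathbf 0)=0$ and each marginal gain of $H$ is within a factor $1\pm\epsilon$ of that of $h$. Then $H$ itself has submodularity ratio $\lambda\gamma$, and Theorem 1 applies to it with no dependence on $B$.

## 4 Query lower bounds

**Theorem 2.** There is an absolute constant $C$ with the following property. For every $\delta\in(0,1/100]$ there is $\gamma_0>0$ such that, for all $\gamma\le\gamma_0$ and $k\ge2$, there is $\xi>0$ for which the following holds for infinitely many $n$. No randomized algorithm with at most $e^{\xi n}$ exact value queries has expected ratio greater than $1+C\delta$ times

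- (a) $\frac{\pi^2}{6}\gamma^2$, under a partition matroid constraint;
- (b) $\big(\frac{\pi^2}{6}+\ln\frac k{k-1}\big)\gamma^2$, under a total size constraint;
- (c) $\max\{\gamma\ln\frac k{k-1},\ \frac{\pi^2}{6}\gamma^2\}$, without constraints.

Throughout this section $\delta$ is fixed, and $\gamma$ is small in terms of $\delta$ alone. A size parameter $N$ is chosen last and tends to infinity. Put
$$a=(1+\delta)\gamma,\qquad c=(1+10\delta)\gamma^2 .$$

### 4.1 Hiding a planted solution

Each instance is built from a public function $W$, a reward $g$ for a planted solution, and a threshold $\theta$. The reward is invisible while it stays below the threshold. There, the public marginal gains must be large enough to pay for all the reward that is still reachable.

**Lemma 3.** Let $W$ be monotone with $W(\mathbf 0)=0$. Let $g$ be monotone with submodularity ratio $\gamma$, and let $\theta$ satisfy $\theta(\mathbf 0)\ge g(\mathbf 0)$. Suppose that for all $\mathbf w\preceq\mathbf v$:

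- (C1) $D(\theta)\ge-\delta D(W)$;
- (C2) $\gamma I(W)\le\delta D(W)$ and $\gamma I(\theta)\le(1-2\delta)D(W)$;
- (C3) if $W(\mathbf w)<2$ and $g(\mathbf w)<\theta(\mathbf w)$, then $\gamma I(g)\le(1-\delta)D(W)+D(\theta)$.

Then
$$h=\min\{1,\ W+\max\{g,\theta\}-\theta(\mathbf 0)\}$$
is monotone, has $h(\mathbf 0)=0$, and has submodularity ratio $\gamma$. Moreover, $h(\mathbf w)=1$ whenever $W(\mathbf w)\ge2$.

*Proof.* Let $h_0$ be the function before truncation at $1$. By (C1), $\delta W+\theta$ is monotone. Hence $h_0$ is monotone and $h_0\ge(1-\delta)W$. This proves the last claim, and it remains to check Definition 1 when $h_0(\mathbf w)<1$, so that $W(\mathbf w)<2$.

We have
$$\gamma I(h_0)\le\delta D(W)+\gamma\max\{I(g),I(\theta)\}.$$
If $g(\mathbf w)\ge\theta(\mathbf w)$, then $D(h_0)\ge D(W)+D(g)$. This is at least $\gamma I(h_0)$ by (C2) and the ratio of $g$. If $g(\mathbf w)<\theta(\mathbf w)$, then $D(h_0)\ge D(W)+D(\theta)$. This is at least $\gamma I(h_0)$ by (C1)–(C3).

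Finally, if truncation changes a term of $D(h_0)$, then $D(h)\ge1-h(\mathbf w)\ge I(h)$. Otherwise $D(h)=D(h_0)$ and $I(h)\le I(h_0)$. ∎

By (C1), the conclusion of (C3) follows from
$$\gamma I(g)\le(1-2\delta)D(W). \tag{2}$$

**Lemma 4.** In Lemma 3, let $g$ and $\theta$ be random, with $W$, $\theta(\mathbf 0)$ and the constraint fixed. Suppose that $\theta(\mathbf 0)\le\delta/2$, and that some feasible $\mathbf o$ always has $g(\mathbf o)\ge1-\delta/2$. Suppose also that there is a fixed function $\bar\theta$ such that:

1. every fixed $\mathbf w$ with $W(\mathbf w)<2$ satisfies $g(\mathbf w)\le\theta(\mathbf w)=\bar\theta(\mathbf w)$ with probability at least $1-e^{-2\xi n}$;
2. every feasible $\mathbf w$ satisfies $W(\mathbf w)<2$ and $W(\mathbf w)+\bar\theta(\mathbf w)-\theta(\mathbf 0)\le V$.

Then every algorithm with at most $e^{\xi n}$ queries has expected ratio at most $(V+2e^{-\xi n})/(1-\delta)$ on some instance.

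*Proof.* Fix the random bits of the algorithm. Answer each query by $1$ if $W\ge2$, and by $\min\{1,W+\bar\theta-\theta(\mathbf 0)\}$ otherwise. The resulting queries and output do not depend on the instance. By a union bound, $h$ gives these values on all of them except with probability $2e^{-\xi n}$.

Since $h\le1$, the expected value of the output is at most $V+2e^{-\xi n}$. The optimum is always at least $1-\delta$. Averaging over the random bits finishes the proof. ∎

Condition 1 will follow from Hoeffding's inequality [18]: the average of $N$ independent indicators deviates from its mean by more than $t$ with probability at most $2e^{-2t^2N}$.

### 4.2 The reward and the public slopes

Put
$$\ell(x)=\ln\frac1{1-x},\qquad q(y)=\frac{\ln(1/y)}{1-y},\qquad P(x)=1-(1-x)_+^a ,$$
with $q(1)=1$. The function $q$ is decreasing, and $\int_0^1q=\pi^2/6$. On $[0,1)$ the function $P$ is convex and satisfies
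$$ax\le P(x)\le\min\{x,a\ell(x)\},\qquad P'(x)\le\frac a{1-x}.$$
Also $P(x+t)\le P(x)+t^a$ for all $x,t\ge0$.

**Lemma 5.** Let $x(\mathbf w)$ be the fraction of $N$ designated elements that carry an acceptable nonzero label. Then $P(x(\mathbf w))$ has submodularity ratio $a$. Furthermore,
$$P(x+t)-P(x)\le a\,q(y)\,t\,\frac y{y-x}\qquad(0\le x<y\le1,\ 0\le t\le1-y), \tag{3}$$
$$P(x')-P(x)\le a\,(x'-x)\,\frac{1+\ell(x')}{1-x}\qquad(0\le x\le x'<1). \tag{4}$$

*Proof.* By convexity, an acceptable addition gains at least $P'(x)/N$. Adding $tN$ of them gains at most $t(1-P(x))/(1-x)=tP'(x)/a$. This proves the ratio.

For (3) and (4) we use $P'\le a\ell'$. If $y<1$, convexity of $\ell$ gives
$$\ell(x+t)-\ell(x)\le\frac t{1-y}\ln\Big(1+\frac{1-y}{y-x}\Big)\le\frac t{1-y}\cdot\frac y{y-x}\ln\frac1y .$$
The last step uses $\ln(1+bz)\le b\ln(1+z)$ for $b\ge1$. The case $y=1$ is trivial.

For (4), let $r=(x'-x)/(1-x)\le x'$. Then $\ell(x')-\ell(x)=\ell(r)\le r(1+\ell(r))$, because $(1-r)\ell(r)\le r$. ∎

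Define two slope functions on $[0,1]$:
$$f_0(y)=\begin{cases}1,&y<\gamma^3,\\0,&y\ge\gamma^3,\end{cases}\qquad f_1(y)=\begin{cases}\gamma^{-1/8},&y<\gamma^{1/4},\\q(y),&y\ge\gamma^{1/4}.\end{cases}$$
For small $\gamma$, the function $f_1$ is nonincreasing, $1\le f_1\le\gamma^{-1/8}$, and $f_1\ge q$ on $[\gamma^3,1]$. Its integral lies between $\pi^2/6$ and $\pi^2/6+\gamma^{1/8}$.

For a bounded nonincreasing $f\ge0$ and a multiple $y$ of $1/N$, let
$$U[f](y)=\frac1N\sum_{0\le j<yN}f(j/N).$$
Its next increment is exactly $f(y)/N$, and $\int_0^yf\le U[f](y)\le\int_0^yf+f(0)/N$.

### 4.3 Matroid constraints

The construction has two ingredients. First, an algorithm that labels many elements almost surely mislabels a small fraction of the planted ones. This lowers the reachable reward from $1$ to $O(\gamma\ln(1/\gamma))$. Second, part of that reward can be paid for by infeasible additions, which the algorithm cannot use.

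*Proof of Theorem 2(a).* It suffices to take $k=2$, since larger labels can be treated as label $2$.

**The instance.** There are $N$ blocks of $d=\lceil\gamma^{-3}\rceil$ elements each. A feasible labeling uses at most one element per block. In each block, independently, plant a uniform element with a uniform label. Give every element mass $1/N$. For a labeling, let

- $\mu$ be the mass of its support, and $m=\mu/(2d)$;
- $y$ be the fraction of occupied blocks;
- $x$ and $z$ be the masses of planted elements with the planted label and with the other label, respectively.

Put $\omega=\gamma^{3/2}$, $m_0=\gamma^3/(4d)$, $z_0=\delta m_0/4$ and $\kappa=f_0+cf_1$. Define
$$W=U[\kappa](y)+\omega(\mu-y),\qquad g=P(x),\qquad\theta=\max\{\theta_0,\theta_1\},$$
$$\theta_0=2a(2m_0-m),\qquad\theta_1=a\min\{(1+3\delta)(z-z_0),\ (1+\delta)m\}.$$
If $W<2$, then $\mu\le1+2/\omega$, and so $m\le2\gamma^{3/2}$.

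**Conditions (C1) and (C2).** For $\mathbf w\preceq\mathbf v$, let $s_0$ and $s_1$ be the masses added to blocks that are empty and occupied in $\mathbf w$, respectively. Put $s=s_0+s_1$. With all statistics evaluated at $\mathbf w$,
$$D(W)=\kappa(y)s_0+\omega s_1\ge cs .$$
Since $D(\theta)\ge-as/d\ge-\delta cs$, condition (C1) holds.

An element added to an initially empty block contributes at most $\max\{\kappa(y),\omega\}/N\le(\omega/c)\kappa(y)/N$ to $I(W)$. Hence $\gamma I(W)\le\sqrt\gamma\,D(W)\le\delta D(W)$. Also
$$\gamma I(\theta)\le(1+3\delta)\gamma a s\le(1-2\delta)cs .$$
This proves (C2).

**Condition (C3).** We prove (2). Let $t_0\le s_0$ and $t_1\le s_1$ be the masses of correctly labeled planted elements among the two kinds of additions. Put $x'=x+t_0+t_1$. Then $t_0\le1-y$, $x+t_1\le y$ and $x'\le1-z$. Since $0\le g<\theta$, one of the following cases holds.

*Case 1: $\theta_0>0$.* Then $y\le\mu<\gamma^3$, so $\kappa(y)\ge1$. If $t_0\ge1/2$, then $\gamma I(g)\le\gamma\le D(W)/2$. Otherwise $x'\le2/3$, and $\gamma I(g)\le3\gamma a(t_0+t_1)\le D(W)/2$.

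*Case 2: $g<\theta_1$.* Then $z>z_0$ and $x<(1+\delta)m\le\gamma$. In particular,
$$1+\ell(x')\le J:=1+7\ln(1/\gamma).$$
Suppose that $y<\gamma^{1/4}$. Both $\kappa(y)$ and $\omega$ are at least $c\gamma^{-1/8}$, so (4) gives
$$\gamma I(g)\le2\gamma aJ(t_0+t_1)\le D(W)/2 .$$
Suppose that $y\ge\gamma^{1/4}$. Then $y/(y-x)\le1+\delta$ and $1-x-t_0\ge y-x\ge\gamma^{1/4}/2$. Apply (3) to the addition of $t_0$, and then (4) to the addition of $t_1$:
$$\gamma I(g)\le(1+\delta)\gamma a\,q(y)\,t_0+2\gamma^{3/4}aJ\,t_1\le(1-2\delta)\kappa(y)t_0+\tfrac12\omega t_1 .$$
So (2) holds in every case.

**Typical queries.** Fix $\mathbf w$ with $W<2$. Both $x$ and $z$ have mean $m$. With probability $1-e^{-\Omega(N)}$, both are within $z_0$ of $m$. In that event:

- If $m\ge m_0$, then $(1+3\delta)(z-z_0)\ge(1+\delta)m$. So $\theta_1=a(1+\delta)m$, and $P(x)\le ax/(1-x)\le\theta_1$.
- If $m<m_0$, then $\theta_0>2am_0\ge\max\{P(x),\ a(1+\delta)m\}$.

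In both cases $g\le\theta=\bar\theta$, where $\bar\theta=\max\{\theta_0,\ a(1+\delta)m\}$.

The planted labeling is feasible and has $g=1$. Every feasible labeling has $\mu=y\le1$. Thus Lemma 4 applies with
$$V=\gamma^3+c\Big(\frac{\pi^2}6+\gamma^{1/8}\Big)+\frac ad+O(1/N)=(1+O(\delta))\frac{\pi^2}6\gamma^2 .\qquad∎$$

### 4.4 Total size constraints

A size constraint has no blocks, so we use two classes of elements and make the reward depend on the weaker class. In a small class $K$, the labels are hidden. In a large class $L$, the useful elements are hidden. Wrong labels in $K$ then cap the reward that $L$ can supply.

*Proof of Theorem 2(b).* Put $\beta=1-1/k$, $\nu=q(\beta)$ and $r=\lceil1/\delta\rceil$. Then
$$1\le\nu\le2\ln2,\qquad\beta\nu<1,\qquad(1-\beta)\nu=\ln(1/\beta).$$
Let $\eta>0$ be sufficiently small in terms of $\delta,\gamma,k$. Put $\sigma=\eta^2$ and $d=\lceil4/(\gamma^2\eta)\rceil$.

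**The instance.** The class $K$ has $N$ elements of mass $1/N$, each with an independent uniform planted label. The class $L$ has $rN$ groups of $d$ elements, each of mass $1/(rN)$. One uniform element is planted in each group, independently. The only constraint is $|\operatorname{supp}(\mathbf w)|\le(r+1)N$.

Let $y$ and $y_L$ be the labeled masses in $K$ and $L$. Let $x_K$ be the correctly labeled mass in $K$. Let $x_L$ be the mass of planted elements of $L$ that have any nonzero label. With
$$\psi(A,A')=-\sigma\ln\big(e^{-A/\sigma}+e^{-A'/\sigma}\big),\qquad\kappa=f_0+c(f_1-\beta\nu),$$
define
$$W=U[\kappa](y)+c\nu y_L,\qquad g=\psi\big(P(x_K)+2\eta,\ P(x_L)\big),\qquad\theta=\min\{\eta,\ \sqrt\eta\,(y/k-x_K)+2\eta\}.$$
The function $\psi$ is increasing and concave, and it lies between $\min\{A,A'\}-\sigma$ and $\min\{A,A'\}$. Thus $g\ge-\sigma$ and $g(\mathbf 0)\le0<\eta=\theta(\mathbf 0)$.

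**The ratio of $g$.** Let $(p,1-p)$ be the gradient of $\psi$ at the arguments given by $\mathbf w$. Concavity gives
$$I(g)\le p\,I(P(x_K))+(1-p)\,I(P(x_L)). \tag{5}$$
One addition increases at most one argument, by some $t\le N^{-a}$. For the first argument, the gain in $\psi$ is
$$-\sigma\ln\big(1-p(1-e^{-t/\sigma})\big)\ge pt\Big(1-\frac t{2\sigma}\Big).$$
The second argument is symmetric. By Lemma 5 and (5), $D(g)\ge a(1-N^{-a}/(2\sigma))\,I(g)$. This is at least $\gamma I(g)$ for large $N$.

**Conditions (C1) and (C2).** Let $s_K$ and $s_L$ be the masses added in the two classes, and put $s=s_K+s_L$. Then
$$D(W)=\kappa(y)s_K+c\nu s_L\ge c(1-\beta\nu)s . \tag{6}$$
We have $I(W)\le D(W)$, since $\kappa$ is nonincreasing. Both $|D(\theta)|$ and $|I(\theta)|$ are at most $\sqrt\eta\,s$. So (C1) and (C2) hold for small $\eta$.

**Condition (C3).** Suppose that $g(\mathbf w)<\theta(\mathbf w)$. From $-\sigma\le g<\theta\le\eta$ we get
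$$x_K<y/k+3\sqrt\eta,\qquad P(x_L)<\eta+\sigma\le3\eta/2 .$$
Consequently $x_L\le2\eta/a$ and $p\le e^{-1/(2\eta)}\le2\eta$. We again prove (2).

*Case 1: $s\le\delta/2$.* At $\mathbf v$ we still have $x_K\le3/4$ and $x_L\le\delta$. By (5) and (6),
$$\gamma I(g)\le2\eta s_K+\frac{\gamma a}{1-\delta}s_L\le\delta D(W)+(1-3\delta)D(W).$$

*Case 2: $s>\delta/2$.* Let $t=\min\{s_L,\ y/k+s_K\}$. Since $s_K\le1-y$, we have $t\le1-\beta y$. The bounds on $\psi$ and the inequality $P(x+x')\le P(x)+x'^{\,a}$ give
$$I(g)\le P(t)+(3\sqrt\eta)^a+(2\eta/a)^a+2\eta+\sigma .$$
By (6), $D(W)\ge c(1-\beta\nu)\delta/2$. Hence the last four terms total at most $\delta D(W)$ when $\eta$ is small. It remains to show that $\gamma P(t)\le(1-3\delta)D(W)$.

First let $y\ge\gamma^3$. We claim that
$$\ell(t)\le\nu t+(q(y)-\beta\nu)(t-y/k)_+\qquad(0\le t\le1-\beta y). \tag{7}$$
The left side is convex and the right side is piecewise linear, so it is enough to check three points.

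- At $t=0$, both sides vanish.
- At $t=y/k$, we have $\ell(t)=t\,q(1-t)\le t\,q(\beta)=\nu t$.
- At $t=1-\beta y$, both sides equal $\ln(1/\beta)+\ln(1/y)$.

Now $t\le s_L$, $(t-y/k)_+\le s_K$ and $q(y)\le f_1(y)$. So (7) gives
$$\gamma P(t)\le\gamma a\,\ell(t)\le(\gamma a/c)D(W)\le(1-3\delta)D(W).$$

Next let $y<\gamma^3$, so that $\kappa(y)\ge1$. If $s_K\ge\gamma^3$, then $\gamma P(t)\le\gamma t\le2\gamma s_K\le D(W)/2$. Otherwise $t\le2\gamma^3\le\delta$, and
$$\gamma P(t)\le\gamma a\,s_L/(1-\delta)\le(1-3\delta)D(W).$$

**Typical queries.** If $W(\mathbf w)<2$, then $y_L\le2/\gamma^2$. So $x_L$ has mean $y_L/d\le\eta/2$, while $x_K$ has mean $y/k$. With probability $1-e^{-\Omega(N)}$ we have $x_L\le\eta$ and $x_K\le y/k+\sqrt\eta$. In that event $g\le\eta=\theta$, so we take $\bar\theta=\eta$.

The planted labeling has size $(r+1)N$ and $g\ge1-\sigma$. Every feasible labeling has $y\le1$ and $y_L\le1+\delta$. Thus Lemma 4 applies with
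$$V=\gamma^3+c\Big(\frac{\pi^2}6+\gamma^{1/8}-\beta\nu+(1+\delta)\nu\Big)+O(1/N)=(1+O(\delta))\Big(\frac{\pi^2}6+\ln\frac k{k-1}\Big)\gamma^2 .\qquad∎$$

### 4.5 No constraint

*Proof of Theorem 2(c).* Note that $\ell(1/k)=\ln\frac k{k-1}$. Put
$$\rho=\max\{\gamma\ell(1/k),\ \pi^2\gamma^2/6\},\qquad b=\big(a\ell(1/k)-\pi^2\gamma^2/6\big)_+ .$$

**The instance.** There are $N$ elements of mass $1/N$, with independent uniform planted labels. Let $y$ be the labeled mass and $x$ the correctly labeled mass. Define
$$W=U[f_0](y)+\delta\rho y,\qquad g=P(x),\qquad\theta=\bar\theta=\gamma^5+cU[f_1](y)+by .$$

**Conditions (C1) and (C2).** Let $s\le1-y$ be the added mass. Condition (C1) holds because $\theta$ is monotone. The slope of $\theta$ is at most $\Lambda=c\gamma^{-1/8}+b$, and
$$\gamma\Lambda\le(2\gamma^{7/8}+2\gamma)\rho\le\delta\rho/2 .$$
Together with $I(W)\le D(W)$ and $D(W)\ge\delta\rho s$, this gives (C2).

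**Condition (C3).** If $y<\gamma^3$, then $D(W)\ge s$ and $I(g)\le s/(1-x)\le2s$, which suffices.

Let $y\ge\gamma^3$ and $g<\theta$. Then $ax<\gamma^5+\Lambda y$, so $x\le(\ell(1/k)+\delta)y<y$. By (3),
$$\gamma I(g)\le\frac{\gamma a\,f_1(y)\,s}{1-\ell(1/k)-\delta}.$$
If $\ell(1/k)\le\delta$, this is at most $cf_1(y)s\le D(\theta)$. Otherwise $D(W)\ge\delta^2\gamma s$. Since $\ell(1/k)\le\ln2$, the bound is then at most $4a\gamma^{7/8}s\le D(W)/2$.

**Typical queries.** Since $f_1$ is nonincreasing, $U[f_1](y)\ge\pi^2y/6$. Hence
$$\theta\ge\gamma^5+a\ell(1/k)\,y\ge\gamma^5+P(y/k).$$
With probability $1-e^{-\Omega(N)}$ we have $x\le y/k+\gamma^{5/a}$, and then $g\le\theta$. The planted labeling has $g=1$. Lemma 4 applies with
$$V=\gamma^3+\delta\rho+c\Big(\frac{\pi^2}6+\gamma^{1/8}\Big)+b+O(1/N)=(1+O(\delta))\rho .\qquad∎$$

### 4.6 The optimal ratios

**Theorem 3.** As $\gamma\to0$, uniformly in $k\ge2$,
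$$\rho^{\rm M}_k(\gamma)=\Big(\frac{\pi^2}6+o(1)\Big)\gamma^2,$$
$$\Big(\frac{\pi^2}6-o(1)\Big)\gamma^2\le\rho^{\rm T}_k(\gamma)\le\Big(\frac{\pi^2}6+\ln\frac k{k-1}+o(1)\Big)\gamma^2,$$
$$\rho^{\rm U}_k(\gamma)=(1+o(1))\max\Big\{\gamma\ln\frac k{k-1},\ \frac{\pi^2}6\gamma^2\Big\}.$$
For all $\gamma\in(0,1]$ and $k\ge2$, with absolute implied constants, $\rho^{\rm M}_k(\gamma)$ and $\rho^{\rm T}_k(\gamma)$ are $\Theta(\gamma^2)$, and $\rho^{\rm U}_k(\gamma)$ is $\Theta(\gamma^2+\gamma/k)$.

*Proof.* The lower bounds on the ratios follow from Theorem 1 with $\epsilon=0$, applied to general, uniform and free matroids. In the unconstrained case we return the better of Algorithm 1 and a random labeling, and use
$$1-(1-1/k)^\gamma=(1-O(\gamma))\,\gamma\ln\tfrac k{k-1}.$$
The upper bounds follow from Theorem 2 by letting $\delta\to0$. For the last statement, fix $\delta=1/100$ and use the trivial upper bound $1$ when $\gamma>\gamma_0$. ∎

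## 5 Conclusions

With at least two labels, the submodularity ratio and the DR ratio lead to different approximability. The DR ratio permits a linear guarantee under every matroid. The submodularity ratio permits only a quadratic one, already under a total size constraint.

As $\gamma\to0$, residual random greedy is optimal for matroids, including its leading constant. Without constraints, the better of that algorithm and a random labeling is asymptotically optimal, and the two exchange roles near $k=6/(\pi^2\gamma)$.

Several questions remain open. For a total size constraint, our bounds on the leading constant meet as $k\to\infty$ but differ by a factor of about $1.42$ at $k=2$. We have not determined the exact ratios at a fixed $\gamma$, and we make no claim that the dependence on $\epsilon$ in Theorem 1 is optimal. Individual size constraints are a natural next case.
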